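# Root-Leverage Sampling for Minimax Active Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active learner may use the labels it has seen to decide which label to buy next. We determine what this freedom is worth for least squares when the labels are bounded but otherwise arbitrary. On every pool of points in $d$ dimensions, any learner that uses $m$ labels on average is matched, in worst-case expected excess loss, by one round of independent sampling that uses $m+2\sqrt{md}+3d$ labels on average. The sampling probabilities are proportional to the square roots of the leverage scores. The term $3d$ cannot be lowered below $d$. For budgets smaller than the dimension, as in kernel ridge regression, a semidefinite program yields a one-round method that needs no extra labels and comes within a factor $6$ of every adaptive learner. To our knowledge, these are the first results that determine the minimax risk of this problem for each individual pool. They also settle the randomized adaption problem for function evaluations when the input ranges over a finite-dimensional $\ell_q$ ball, $q\ge2$, and the error is measured in a Hilbert space.

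## 1 Introduction

We study pool-based active learning under the squared loss. The learner is given an $n\times d$ matrix $X$ whose rows $x_1,\dots,x_n$ are feature vectors. The labels $y\in[-1,1]^n$ are hidden and can be requested one at a time. The goal is to find, from few labels, a linear predictor whose loss on the whole pool is close to that of the least squares fit to all $n$ labels. No model relates the labels to the features. Least squares classification is the case $y\in\{-1,1\}^n$.

The label complexity of this task is well understood for the hardest matrices $X$. A learner, however, faces one particular matrix, which it knows in advance. Two questions have remained open. How many labels does a given pool require? And can a learner that reacts to the labels need substantially fewer than one that orders them all at once?

We answer both. Let $R(m)$ be the smallest worst-case expected excess loss attainable on the given pool with $m$ labels on average, by any learner. Let $V(m)$ be the same quantity for importance sampling with probabilities proportional to the square roots of the leverage scores, for which there is an explicit formula. Theorem 1 shows that for every pool and every budget
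$$V\big(m+2\sqrt{md}+3d\big)\;\le\;R(m)\;\le\;V(m).$$
So as soon as $m\gg d$, the label complexity of each pool is determined together with its leading constant. The second-order term $2\sqrt{md}$ is the best possible. Theorem 2 removes the dependence on $d$, at the price of a factor $6$ in the loss.

Section 2 reviews earlier work, and Section 3 describes the sampling methods. Section 4 states and proves the guarantees. Section 5 connects them to other approaches, and Section 6 works out two examples. We finish with a discussion of the limitations.

## 2 Prior Work and Assumptions

Most work on active least squares with arbitrary labels aims at a loss within a factor $1+\varepsilon$ of the optimum. Leverage score sampling achieves this (Drineas et al., 2006), as does leveraged volume sampling (Dereziński et al., 2018). Chen and Price (2019) showed that $\Theta(d/\varepsilon)$ labels are sufficient and in general necessary, and Gajjar et al. (2026) treat constrained problems. For bounded labels, these guarantees give an excess loss of order $nd/m$. The accompanying lower bounds use specially constructed instances, so they do not say what a given pool requires.

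Root-leverage probabilities are not new. Ma et al. (2020) derived them by minimizing an asymptotic error within a family of subsampling estimators. Our contribution is a finite-sample lower bound against all learners.

The closest results come from survey sampling, where the target is a single weighted sum. Hodges and Lehmann (1982) found the minimax estimator of a bounded population mean under simple random sampling. Aronow and Lopatto (2026) allow a different bound for each unit. They show that independent sampling with inverse-probability weights is minimax among *unbiased* estimators and *non-adaptive* designs. Theorem 1 drops both restrictions and allows vector targets. Chen et al. (2020) take the sampling distribution as given and use a semidefinite program to come within a factor $\pi/2$ of the best estimator that is linear in the labels. Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theories for randomized experiments under interference.

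In information-based complexity, Novak (1996) asked whether adaptivity helps randomized algorithms to approximate linear maps on symmetric convex sets. Heinrich (2024) showed that with function evaluations it can help by a polynomial factor, even when the error is measured in a Hilbert space. His inputs range over mixed-norm balls. Krieg et al. (2024) bound the gain when arbitrary linear measurements are allowed, and single out function evaluations as a principal open direction. Our problem is the case of function evaluations, bounded inputs and a Hilbert target space. Heinrich's examples show that symmetry and convexity alone cannot decide it.

## 3 Sampling Method

We first express the excess loss as the error in estimating a linear function of the labels. We then define the learners we compete against, and our two methods.

### 3.1 Full-Information Solution

For $\alpha\ge0$ let $L(w)=\|Xw-y\|^2+\alpha\|w\|^2$, and assume that $C=X^\top X+\alpha I$ is invertible. Let $Z$ be the $d\times n$ matrix with columns $z_i=C^{-1/2}x_i$. Completing the square gives
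$$L(w)-\min L=\|C^{1/2}w-Zy\|^2 .$$
Choosing $w$ therefore amounts to choosing an estimate $f=C^{1/2}w$ of $Zy$. The numbers $h_i=\|z_i\|^2$ are the (ridge) leverage scores. Kernel ridge regression is included by working in the span of the $n$ feature vectors.

All our results hold for an arbitrary $d\times n$ matrix $Z$. Labels of zero columns do not affect $Zy$, so we delete these columns and assume $h_i>0$.

### 3.2 Learners

A *learner* draws a random seed $\omega$ and then queries distinct labels one at a time. The next query, the decision to stop and the output $f\in\mathbb R^d$ are arbitrary measurable functions of $\omega$ and the labels seen so far. Let $I_i$ be the indicator that label $i$ is queried. The *risk* and the *cost* of the learner are
$$\sup_{y\in[-1,1]^n}\mathbb E\|f-Zy\|^2\qquad\text{and}\qquad \sup_{y\in[-1,1]^n}\mathbb E\sum_i I_i .$$
We write $R(m)$ for the infimum of the risk over all learners of cost at most $m$. Our lower bounds use only labels in $\{-1,1\}$, so they also apply to classification.

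### 3.3 Choice of Probabilities

Our methods query each label independently, with probability $p_i$. For a matrix $A$ with columns $a_i\in\mathbb R^d$, where $a_i=0$ whenever $p_i=0$, they output
$$f=\sum_{i:\,I_i=1}\frac{y_i}{p_i}\,a_i. \tag{1}$$
Splitting the error into bias and variance gives
$$\mathbb E\|f-Zy\|^2=\|(Z-A)y\|^2+\sum_{i:\,p_i>0}y_i^2\|a_i\|^2\Big(\frac1{p_i}-1\Big). \tag{2}$$
For $A=Z$ this is the unbiased estimator of Horvitz and Thompson (1952). Its smallest risk at cost $m>0$ is
$$V(m)=\min\Big\{\sum_i h_i\Big(\frac1{p_i}-1\Big):\ p\in(0,1]^n,\ \sum_ip_i\le m\Big\}.$$
If $m\ge n$, then $V(m)=0$. Otherwise the minimum is attained at
$$p_i=\min\{1,\sqrt{h_i}/\tau\},\qquad\text{with $\tau$ such that }\sum_ip_i=m, \tag{3}$$
because this $p_i$ minimizes $h_i/p+\tau^2p$ over $(0,1]$. We call this method *root-leverage sampling*.

With $S=\sum_i\sqrt{h_i}$ we always have $V(m)\le S^2/m$. If no probability in (3) is clipped, then $V(m)=S^2/m-\sum_ih_i$. Replacing $p_i$ by $\min\{1,cp_i\}$ shows that
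$$V(cm)\le V(m)/c\qquad\text{for }c\ge1. \tag{4}$$

### 3.4 Optimization

When labels are scarce it pays to accept some bias, so we also optimize over $A$. Call $\Sigma$ a *correlation matrix* if it is positive semidefinite with unit diagonal. For a $d\times n$ matrix $E$, semidefinite duality gives
$$B(E):=\max_{\Sigma\text{ correlation}}\operatorname{tr}(E\Sigma E^\top)=\min\Big\{\sum_i\beta_i:\ E^\top E\preceq\operatorname{diag}(\beta)\Big\}.$$
The second expression shows that $\|Ey\|^2\le B(E)$ on $[-1,1]^n$. To bound the variance we use
$$\phi_i(a,p)=\|z_i-a\|^2+\Big(\frac1p-1\Big)\|a\|^2=(1-p)h_i+\frac{\|a-pz_i\|^2}{p}, \tag{5}$$
with $\phi_i(0,0)=h_i$, and $\phi_i(a,0)=\infty$ for $a\ne0$. The last expression in (5) shows that $\phi_i$ is jointly convex and lower semicontinuous.

For a nonempty closed convex set $\mathcal P\subseteq[0,1]^n$ of allowed probability vectors, let
$$\Psi(\mathcal P)=\min_{A,\ p\in\mathcal P}\ B(Z-A)+\sum_i\phi_i(a_i,p_i). \tag{6}$$
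By (2), a minimizer gives an estimator of risk at most $\Psi(\mathcal P)$. When $\mathcal P$ is given by linear inequalities, Schur complements turn (6) into a semidefinite program of polynomial size. We write $\Psi(m)$ for the case $\mathcal P=\{p\in[0,1]^n:\sum_ip_i\le m\}$.

## 4 Theoretical Analysis

We begin with the sharp guarantee for root-leverage sampling. We then prove a guarantee that does not involve the dimension, and extend the results to other settings.

### 4.1 Optimality Guarantee

**Theorem 1.** *For every $d\times n$ matrix $Z$, every $m\ge0$ and every $\eta>0$,*
$$R(m)\ \ge\ e^{-\eta}\,V(m+d/\eta). \tag{7}$$
*In particular, $V(m+2\sqrt{md}+3d)\le R(m)$.*

Thus adaptive queries, adaptive stopping, dependent sampling and nonlinear estimation together save at most $2\sqrt{md}+3d$ labels.

We prove the theorem by drawing the labels at random, with means that depend on a hidden Gaussian vector. The following lemma bounds the error under any such distribution. It combines the integration by parts behind the van Trees inequality (Gill and Levit, 1995) with a martingale that follows the learner's queries, a device familiar from the analysis of decision trees (O'Donnell and Servedio, 2007).

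**Lemma 1.** *Fix a learner of risk $\rho<\infty$ and Lipschitz functions $\mu_1,\dots,\mu_n:\mathbb R^k\to[-1,1]$. Independently of $\omega$, draw $g\sim N(0,I_k)$ and then independent labels $y_i\in\{-1,1\}$ with means $\mu_i(g)$. There are square-integrable random vectors $\Delta_1,\dots,\Delta_n\in\mathbb R^d$ such that $\Delta_i=z_i$ whenever $I_i=0$, and*
$$\rho\ \ge\ \sum_i\mathbb E\big[(1-\mu_i(g)^2)\|\Delta_i\|^2\big]+\Big\|\sum_i\mathbb E\big[\Delta_i\nabla\mu_i(g)^\top\big]\Big\|_F^2 . \tag{8}$$

*Proof.* Let $\xi=Zy-f$, viewed as a function of $\omega$ and $y\in\{-1,1\}^n$. Then $\mathbb E\|\xi\|^2\le\rho$. For each $i$, write
$$\xi=\xi^{(i)}+y_i\,D_i\xi,$$
where $\xi^{(i)}$ and $D_i\xi$ are half the sum and half the difference of the values of $\xi$ at $y_i=1$ and $y_i=-1$. Neither depends on $y_i$.

After the learner stops, reveal the remaining labels in order of increasing index. Let $\pi(t)$ be the index of the $t$-th label revealed, and let $\mathcal F_t$ be generated by $\omega$, $g$ and the first $t$ revealed labels. The index $\pi(t)$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the unrevealed labels are independent with means $\mu_i(g)$. Define
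$$\Delta_i=\sum_{t=1}^n\mathbf 1\{\pi(t)=i\}\ \mathbb E[D_i\xi\mid\mathcal F_{t-1}].$$
Suppose that $I_i=0$ and $\pi(t)=i$. The learner has then stopped by time $t-1$, so $f$ is the same for all completions of the labels revealed by that time. On these completions $D_i\xi=z_i$, and hence $\Delta_i=z_i$.

On the event $\pi(t)=i$, conditional independence gives
$$\mathbb E[\xi\mid\mathcal F_t]-\mathbb E[\xi\mid\mathcal F_{t-1}]=(y_i-\mu_i(g))\,\Delta_i .$$
Martingale increments are orthogonal, and $y_i$ has conditional variance $1-\mu_i(g)^2$. Therefore
$$\mathbb E\|\xi\|^2=\sum_i\mathbb E\big[(1-\mu_i(g)^2)\|\Delta_i\|^2\big]+\mathbb E\big\|\mathbb E[\xi\mid\mathcal F_0]\big\|^2 .$$
By Jensen's inequality, the last term is at least $\mathbb E\|H(g)\|^2$, where $H(g)=\mathbb E[\xi\mid g]$.

The function $H$ is a multilinear polynomial in $\mu_1(g),\dots,\mu_n(g)$, so it is bounded and Lipschitz. The $i$-th partial derivative of this polynomial is $\mathbb E[D_i\xi\mid g]$, which equals $\mathbb E[\Delta_i\mid g]$ by the tower property. Gaussian integration by parts and the chain rule give
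$$\mathbb E[H(g)g^\top]=\sum_i\mathbb E\big[\Delta_i\nabla\mu_i(g)^\top\big].$$
The coordinates of $g$ are orthonormal in $L^2$, so Bessel's inequality yields $\mathbb E\|H(g)\|^2\ge\|\mathbb E[H(g)g^\top]\|_F^2$. This proves (8). ∎

*Proof of Theorem 1.* Let $m'=m+d/\eta$. We may assume $m'<n$, since otherwise $V(m')=0$. Let $p$ and $\tau$ be given by (3) for the budget $m'$, and set
$$r=e^{-\eta/2},\qquad b=r\tau,\qquad s_i=\|z_i\|,\qquad u_i=z_i/s_i,\qquad q_i=\min\{1,s_i/b\}.$$
Take a learner of cost at most $m$ and risk $\rho<\infty$. Apply Lemma 1 with $k=d$ and
$$\mu_i(g)=\sin\gamma_i,\qquad \gamma_i=\sqrt\eta\,(1-q_i)\langle u_i,g\rangle .$$

*Reduction to single points.* Put $\zeta_i=\langle\Delta_i,u_i\rangle\cos\gamma_i$. The first term of (8) is at least $\sum_i\mathbb E\zeta_i^2$. The $d\times d$ matrix $Q$ inside the second term has trace $\sqrt\eta\sum_i(1-q_i)\mathbb E\zeta_i$. Expanding $\|Q-(b/\sqrt\eta)I\|_F^2\ge0$ gives
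$$\|Q\|_F^2\ge 2b\sum_i(1-q_i)\,\mathbb E\zeta_i-b^2d/\eta .$$
Since $\sum_i\mathbb EI_i\le m$, we obtain
$$\rho+b^2m'\ \ge\ \sum_i\mathbb ET_i,\qquad T_i=\big(\zeta_i+b(1-q_i)\big)^2+b^2I_i-b^2(1-q_i)^2 . \tag{9}$$

*Points with $s_i\ge b$.* Here $q_i=1$ and $\gamma_i=0$. If $I_i=0$, then $T_i=s_i^2\ge b^2$. If $I_i=1$, then $T_i\ge b^2$ as well. So $\mathbb ET_i\ge b^2$.

*Points with $s_i<b$.* Write $q=q_i$, so that $s_i=bq$. We claim that, whatever the learner does,
$$\big(\zeta_i+b(1-q)\big)^2+b^2I_i\ \ge\ b^2(1-q+q\cos\gamma_i)^2 .$$
If $I_i=0$, then $\zeta_i=bq\cos\gamma_i$ and equality holds. If $I_i=1$, the left side is at least $b^2$ and the right side is at most $b^2$. It follows that
$$T_i\ge b^2q\,\big[2(1-q)\cos\gamma_i+q\cos^2\gamma_i\big].$$
We have $\mathbb E\cos\gamma_i=r^{(1-q)^2}\ge r^{1-q}$, and therefore also $\mathbb E\cos^2\gamma_i\ge r^{2-2q}$. The weighted inequality of arithmetic and geometric means gives
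$$(1-q)\,r^{1-q}+\tfrac q2\,r^{2-2q}+\tfrac q2\,r^2\ \ge\ r^{(1-q)^2+q(1-q)+q}=r .$$
Combining these facts,
$$\mathbb ET_i\ \ge\ b^2q\,(2r-qr^2)=r^2(2\tau s_i-s_i^2).$$

*Summation.* By (3), the quantity $r^2h_i(1/p_i-1)+b^2p_i$ equals $r^2(2\tau s_i-s_i^2)$ if $s_i\le\tau$, and equals $b^2$ if $s_i>\tau$. In both cases it is at most $r^2\tau^2=b^2$. Since $b<\tau$, the two bounds above show that for every $i$
$$\mathbb ET_i\ \ge\ r^2h_i(1/p_i-1)+b^2p_i .$$
Substituting into (9) gives $\rho+b^2m'\ge r^2V(m')+b^2m'$, which proves (7).

By (4) and (7), $V\big(e^\eta(m+d/\eta)\big)\le R(m)$. If $m\ge d$, take $\eta=\sqrt{d/m}\le1$. Then $e^\eta\le1+\eta+\eta^2$, and so
$$e^\eta(m+d/\eta)=me^\eta(1+\eta)\le m(1+2\eta+3\eta^2)=m+2\sqrt{md}+3d .$$
If $m<d$, take $\eta=1$ and use $e(m+d)\le3m+3d\le m+2\sqrt{md}+3d$. As $V$ is nonincreasing, the second statement follows. ∎

### 4.2 Small Budgets and Kernels

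Theorem 1 says little when $d$ is much larger than $m$. The program (6) covers this regime. It also handles unequal label prices and quotas on the expected number of labels per group.

**Theorem 2.** *Let $\mathcal P\subseteq[0,1]^n$ be closed and convex. Suppose that a learner has risk $\rho$, and that its vector of query probabilities lies in $\mathcal P$ for every labeling. Then $\Psi(\mathcal P)\le6\rho$. In particular, for every $Z$ and every $m\ge0$,*
$$R(m)\le\Psi(m)\le6R(m).$$

So a one-round linear method comes within a factor $6$ of every adaptive learner that has the same budget.

The proof converts a correlation matrix into bounded variables by clipping Gaussians, as is done in proofs of Grothendieck's inequality (see Alon and Naor, 2006). It also uses a special case of the minimax theorem of Sion (1958): $\inf\max F=\max\inf F$ if $F$ is convex and lower semicontinuous in its first argument on a convex set, and affine in its second argument on a compact convex set.

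*Proof.* Assume $\rho<\infty$, and let
$$F(A,p;\Sigma)=\operatorname{tr}\big((Z-A)\Sigma(Z-A)^\top\big)+\sum_i\phi_i(a_i,p_i).$$
We consider $F$ on the convex set of pairs $(A,p)$ with $p\in\mathcal P$ for which it is finite. By the minimax theorem it suffices to prove that
$$\text{for every correlation matrix $\Sigma$ there is such a pair with }F(A,p;\Sigma)\le6\rho. \tag{10}$$
Write $\Sigma_{ij}=\langle v_i,v_j\rangle$ with unit vectors $v_i\in\mathbb R^n$. Apply Lemma 1 with
$$\mu_i(g)=\sqrt{3/8}\ \max\{-1,\min\{1,\langle v_i,g\rangle\}\}.$$
Let $J_i=\mathbf 1\{|\langle v_i,g\rangle|\le1\}$ and $\kappa=1/\mathbb EJ_i$. Since $\mathbb EJ_i=0.68\ldots$, we have $\kappa\le3/2$. Inequality (8) implies
$$\rho\ \ge\ \frac58\sum_i\mathbb E\|\Delta_i\|^2+\frac38\Big\|\sum_i\mathbb E[J_i\Delta_i]\,v_i^\top\Big\|_F^2 . \tag{11}$$
Choose $p_i=\mathbb EI_i$ and $a_i=z_i-\kappa\,\mathbb E[J_i\Delta_i]$. The vector $p$ is an average of vectors in $\mathcal P$, so $p\in\mathcal P$. Moreover,
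$$\operatorname{tr}\big((Z-A)\Sigma(Z-A)^\top\big)=\kappa^2\Big\|\sum_i\mathbb E[J_i\Delta_i]\,v_i^\top\Big\|_F^2 .$$
As $\kappa^2\le9/4$, this is at most $6$ times the second term of (11).

It remains to show that $\phi_i(a_i,p_i)\le\frac{15}4\mathbb E\|\Delta_i\|^2$, since $\frac{15}{4}=6\cdot\frac58$. If $p_i=0$, then $\Delta_i=z_i$ almost surely, so $a_i=0$ and $\phi_i=h_i=\mathbb E\|\Delta_i\|^2$. Suppose now that $p_i>0$. Because $\Delta_i=z_i$ when $I_i=0$,
$$\mathbb E\|\Delta_i\|^2=(1-p_i)h_i+\mathbb E\big[I_i\|\Delta_i\|^2\big]$$
and
$$p_iz_i-a_i=\mathbb E\big[(\kappa J_i-1)(1-I_i)\big]\,z_i+\kappa\,\mathbb E[J_iI_i\Delta_i].$$
The coefficient of $z_i$ on the right is the covariance of two variables with variances $\kappa-1$ and $p_i(1-p_i)$. Applying the Cauchy–Schwarz inequality to each term, and then to their sum, gives
$$\frac{\|a_i-p_iz_i\|^2}{p_i}\le\Big(\sqrt{(\kappa-1)(1-p_i)h_i}+\kappa\sqrt{\mathbb E[I_i\|\Delta_i\|^2]}\Big)^2\le(\kappa^2+\kappa-1)\,\mathbb E\|\Delta_i\|^2 .$$
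By (5), $\phi_i(a_i,p_i)\le(\kappa^2+\kappa)\mathbb E\|\Delta_i\|^2\le\frac{15}4\mathbb E\|\Delta_i\|^2$. This proves (10). ∎

Theorem 2 also leads to a spectral formula for the minimax risk. The quantity minimized in $V(m)$ is the trace of
$$G(p)=\sum_i(1/p_i-1)\,z_iz_i^\top .$$
In high dimension only the leading eigenvalues count. Write $\|G\|_{(m)}$ for the sum of the $m$ largest eigenvalues of $G$, or of all of them if $d\le m$.

**Corollary 1.** *For an integer $m\ge1$, let $K(m)$ be the infimum of $\|G(p)\|_{(m)}$ over $p\in(0,1]^n$ with $\sum_ip_i\le2m$. Then $\frac15R(4m)\le K(m)\le12R(m)$.*

*Proof.* Given $p$, let $P$ be the orthogonal projection onto $\min\{m,d\}$ leading eigenvectors of $G=G(p)$. Use the estimator (1) as follows. If $p_i\ge1/2$, query $i$ with probability one and set $a_i=z_i$. Otherwise keep $p_i$ and set $a_i=Pz_i$. The cost is at most $4m$, and the variance is at most $\operatorname{tr}(PG)=\|G\|_{(m)}$.

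The bias is orthogonal to the range of $P$. For a unit vector $u$ orthogonal to that range,
$$\Big(\sum_{p_i<1/2}y_i\langle u,z_i\rangle\Big)^2\le2m\sum_{p_i<1/2}\frac{\langle u,z_i\rangle^2}{p_i}\le4m\,u^\top Gu\le4\|G\|_{(m)} .$$
Hence $R(4m)\le5K(m)$.

Conversely, let $(A,p)$ attain $\Psi(m)$, and let $E=Z-A$ have columns $e_i$. Take $\beta$ with positive entries and $E^\top E\preceq\operatorname{diag}(\beta)$, which is equivalent to $\sum_ie_ie_i^\top/\beta_i\preceq I$. Put $\bar\beta=\sum_i\beta_i$ and $p_i'=\min\{1,p_i+m\beta_i/\bar\beta\}$. Then $\sum_ip_i'\le2m$. Since $z_iz_i^\top\preceq2a_ia_i^\top+2e_ie_i^\top$,
$$G(p')\preceq2\sum_{p_i>0}(1/p_i-1)\,a_ia_i^\top+(2\bar\beta/m)\,I .$$
It follows that $K(m)\le2\sum_i\phi_i(a_i,p_i)+2\bar\beta$. Letting $\bar\beta$ decrease to $B(E)$ gives $K(m)\le2\Psi(m)\le12R(m)$. ∎

### 4.3 Fixed Budgets, Random Design and Other Label Sets

Our methods draw a random number of labels. To enforce a fixed budget, redraw the set of indices until it is small enough, and only then query it. If a draw is accepted with probability $c$, the risk grows by a factor of at most $1/c$.

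A sum of independent Bernoulli variables with integer mean has that mean as its median (Jogdeo and Samuels, 1968). So for integer $m$, the method of Theorem 2 can be run with never more than $m$ labels and risk at most $12R(m)$.

For Theorem 1 the loss is of lower order. Let $m'=m+2\sqrt{md}+3d$, sample with budget $M=m'+1$, and accept sets of size at most $M+\sqrt{2M\ln M}+\ln M$. Bernstein's inequality gives $c\ge1-1/M=m'/M$. By (4), the risk is still at most $V(m')\le R(m)$.

The lower bound also carries over to random design. Suppose that $x$ has a known distribution with finite, invertible $\Gamma=\mathbb Exx^\top$. The conditional law of the label is unknown and supported on $[-1,1]$. A learner names points adaptively, receives a fresh label at each, and outputs a linear predictor.

**Corollary 2.** *Let $\bar S=\mathbb E\sqrt{x^\top\Gamma^{-1}x}$, and let $m\ge1$ be an integer. The minimax expected excess risk with at most $m$ labels on average lies between*
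$$\frac{\bar S^2}{m+2\sqrt{md}+3d}\qquad\text{and}\qquad\frac{\bar S^2}{m}.$$

*Proof.* With $z=\Gamma^{-1/2}x$, the excess risk of $w$ is $\|\Gamma^{1/2}w-\mathbb E[yz]\|^2$. For the upper bound, draw $m$ points with density $\|z\|/\bar S$ relative to the law of $x$, and average the vectors $\bar Syz/\|z\|$. Each has mean $\mathbb E[yz]$ and norm at most $\bar S$.

For the lower bound, partition the feature space into finitely many cells $c$, and let $b_c=\mathbb E[z\mathbf 1\{x\in c\}]$. Form a pool with $N$ columns $b_c/N$ for each cell. A labeling of this pool defines a conditional law: a label at $x$ is drawn uniformly from the $N$ labels of its cell. Under this law, $\mathbb E[yz]$ is exactly the target of the pool problem, and each query can be simulated with at most one query to the pool.

Theorem 1 therefore bounds the minimax risk below by $V(m')$, where $m'=m+2\sqrt{md}+3d$. As $N\to\infty$, this tends to $(\sum_c\|b_c\|)^2/m'$. Approximating $z$ by simple functions shows that the supremum of $\sum_c\|b_c\|$ over partitions is $\mathbb E\|z\|=\bar S$. ∎

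Finally, boundedness can be replaced by a moment condition, using the hardest-rectangle argument of Donoho et al. (1990). For a nonempty compact convex set $\mathcal S\subset[0,\infty)^n$, let $\mathcal Y$ be the set of all $y$ for which some $\sigma\in\mathcal S$ satisfies $y_i^2\le\sigma_i$ for every $i$. Every $\ell_q$ ball with $2\le q\le\infty$ has this form. Define $R_{\mathcal Y}$ like $R$, with labels ranging over $\mathcal Y$, and let
$$V_{\mathcal Y}(m)=\inf_{p\in(0,1]^n,\ \sum_ip_i\le m}\ \max_{\sigma\in\mathcal S}\ \sum_i\sigma_ih_i(1/p_i-1).$$

**Corollary 3.** *For $m>0$, we have $V_{\mathcal Y}(m+2\sqrt{md}+3d)\le R_{\mathcal Y}(m)\le V_{\mathcal Y}(m)$. Moreover, the infimum of the risk on $\mathcal Y$ over estimators (1) of cost at most $m$ is at most $6R_{\mathcal Y}(m)$.*

*Proof.* The upper bound on $R_{\mathcal Y}$ follows from (2). For $\sigma\in\mathcal S$, the set $\mathcal Y$ contains the box $\{|y_i|\le\sqrt{\sigma_i}\}$. Learning on this box is our original problem with columns $\sqrt{\sigma_i}z_i$. Apply Theorem 1 to it, maximize over $\sigma$, and exchange the maximum and the infimum by the minimax theorem. This gives the lower bound.

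For the last statement, take a learner of cost at most $m$ and risk $\rho$ on $\mathcal Y$. Let $\Sigma\succeq0$ have diagonal $\sigma\in\mathcal S$. Apply (10) to the corresponding box and the correlation matrix of $\Sigma$, on the indices with $\sigma_i>0$. Divide the resulting $a_i$ by $\sqrt{\sigma_i}$, and set $a_i=0$ and $p_i=0$ on the other indices. This gives
$$\operatorname{tr}\big((Z-A)\Sigma(Z-A)^\top\big)+\sum_i\Sigma_{ii}\,\phi_i(a_i,p_i)\le6\rho .$$
The left side is linear in $\Sigma$. By the minimax theorem, the infimum over $(A,p)$ of its maximum over $\Sigma$ is at most $6\rho$. The choice $\Sigma=yy^\top+\operatorname{diag}(\sigma_i-y_i^2)$ shows that this maximum bounds (2) for every $y\in\mathcal Y$. ∎

## 5 Relation to Other Methods

Corollary 3 places leverage and root-leverage sampling on one scale. Consider the $\ell_q$ ball, and ignore both the constraints $p_i\le1$ and the terms $-1$ in $V_{\mathcal Y}$. Hölder's inequality then gives optimal probabilities proportional to $h_i^{q/(2q-2)}$. The exponent is $1$ at $q=2$ and $1/2$ at $q=\infty$. Leverage scores guard against labels that concentrate all their energy on a few points, which a bound on each label rules out.

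In the language of information-based complexity, consider any linear map from $\ell_q^n$, $2\le q\le\infty$, to a Hilbert space. Corollary 3 and the redrawing argument show that the minimal root mean squared errors with $m$ function values satisfy
$$e_m^{\text{non-adaptive}}\le\sqrt{12}\;e_m^{\text{adaptive}} .$$
The constant does not depend on the map, on $n$ or on $m$. Gaps like those of Heinrich (2024) therefore cannot occur for these problems.

For $d=1$, after shifting and rescaling the labels, $V(m)$ is the minimax risk of unbiased, non-adaptive estimation found by Aronow and Lopatto (2026). Theorem 1 shows that their strategy, given $2\sqrt m+3$ further units on average, matches every sequential strategy, biased or not.

## 6 Analysis of Examples

Both examples use $\alpha=0$. The first shows that the number of extra labels in Theorem 1 is essentially exact. The second shows that the choice of probabilities matters.

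### 6.1 Sharpness

**Proposition 1.** *Let $d,k\ge1$ be integers and $m=dk$. For every $0<m'<m+2\sqrt{md}+d$, there is a pool in $d$ dimensions with $V(m')>R(m)$.*

*Proof.* Take $N$ copies of each standard basis vector, with $dN>m'$. Then $h_i=1/N$ and $V(m')=d^2N/m'-d$. The $j$-th coordinate of $Zy$ is $\sqrt N\,\bar y_j$, where $\bar y_j$ is the mean label in group $j$.

Draw $k$ labels from each group with replacement. Following Hodges and Lehmann (1950), estimate $\bar y_j$ by their sum divided by $k+\sqrt k$. If $v_j$ is the variance of the labels in the group, the mean squared error is
$$\frac{kv_j+k\bar y_j^2}{(k+\sqrt k)^2}\le\frac1{(\sqrt k+1)^2}.$$
Hence $R(m)\le dN/(\sqrt k+1)^2=d^2N/(m+2\sqrt{md}+d)$. For large $N$ this is smaller than $V(m')$. ∎

### 6.2 Leverage and Uniform Sampling

Let $d=1$, let $m\ge1$ be an integer, and let $N\ge\max\{m,12\}$. Take $N$ points with $x_i=1$ and $mN$ points with $x_i=1/m$. The sum of the $|z_i|$ takes the same value $s$ on both groups, so $V(m)\le4s^2/m$.

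With budget $m$, leverage sampling draws $m/(m+1)<1$ labels on average from the second group. Uniform sampling draws the same number from the first. In either case, fix the labels of the well-sampled group and apply Theorem 1, with budget $1$, to the other. Whatever estimator is used, the risk is at least $s^2/6-s^2/N\ge s^2/12$. Both designs therefore lose a factor of at least $m/48$ to root-leverage sampling.

## 7 Discussion

### 7.1 Worst-Case Labels

Our guarantees hold separately for each pool, but they concern the worst labeling of that pool. Adaptivity can still help on favourable labelings, for instance by locating regions of low noise (Sabato and Munos, 2014). Theorem 1 shows that such gains barely change the guarantee that can be given before any label is seen. The comparison is in expected loss, and among learners that return a linear predictor.

### 7.2 Remaining Gaps

The competitor in Proposition 1 is itself non-adaptive. The proposition shows that our bound for root-leverage sampling is sharp. It leaves open whether a more elaborate one-round method could remove the term $2\sqrt{md}$. We also do not claim that the constant $6$ in Theorem 2 is optimal.

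## 8 Conclusion

We have determined the minimax label complexity of active least squares with bounded labels for every pool. Root-leverage sampling is optimal up to $2\sqrt{md}+3d$ labels, and a semidefinite program is optimal up to a constant factor in the risk in any dimension. Both methods choose all their queries before seeing a label. It remains open whether adaptivity is equally powerless when the set of queries must satisfy an arbitrary hard combinatorial constraint.
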